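# Sparse Granger Causal Inference from a Nonstationary Trajectory Is as Hard as Planted k-SUM

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider recovering the Granger causal graph of a $p$-dimensional vector autoregression with standard Gaussian noise and at most $k$ parents per node, from one trajectory started at zero. If the weights are $\pm1$, then $O(k\log p)$ time steps determine every such graph, and for fixed $k$ we recover it in time $p^{k/2+O(\sqrt k)}$. Our main result is a reduction from planted $k$-SUM to this problem. Under hardness hypotheses for planted $k$-SUM with long integers, the exponent $k/2$ is optimal up to $o(k)$, and no algorithm whose exponent is independent of $k$ succeeds even from $p^{\Omega(1)}$ steps. The same barrier applies to forecasting by arbitrary predictors. For polynomially bounded integer weights, we derive a nearly quadratic gap in trajectory length from Learning with Errors with subexponential modulus. For real weights and logarithmic in-degree, we show unconditionally that $\Omega(p/\log^4p)$ steps are needed. These hard systems have spectral radius zero, but they are observed during a transient of exponential growth. We make no claim about stationary data.

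## 1 Introduction

A central aim of time series analysis is to find out which of many observed processes drive which others. Lozano and Sindhwani [18] cast this question, in the sense of Granger [11], as variable selection in a vector autoregression. They solve it greedily, and use the resulting graph to find influencers among thousands of authors observed for 137 months. Their guarantee concerns a fixed, incoherent design. In their application, however, the unknown network generates the design. We ask whether sparsity and fresh noise at every node are enough for *some* efficient method to recover the graph from a short trajectory. This question connects two lines of research.

The first is *learning from a single trajectory*. Convex methods estimate sparse dynamics from a number of steps logarithmic in the dimension, under quantitative stability and conditioning assumptions [5, 6]. Least squares can be inconsistent for explosive systems [21, 22]. On the other hand, a finite class of systems can be identified without stability [9], and Gaussian graphical models can be learned from Glauber dynamics without mixing [23]. One might therefore hope that the usual assumptions reflect only the limitations of particular estimators.

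The second is the *computational complexity of sparse regression*. Hardness is known for adversarial or lattice-derived designs, when the algorithm must return a sparse vector [13, 14, 24]. In particular, [14] reduces worst-case $k$-SUM to worst-case regression. For independent Gaussian rows, conjectures on sparse principal components suggest that efficient methods need about $k^2$ samples where $k\log p$ suffice [8, 16]. These results do not address autoregression with identity noise, where every regressor is itself a noisy response and the only free parameter is a sparse matrix.

We show that this problem has an exponential gap between what is statistically and computationally possible, assuming that planted $k$-SUM is hard. All results below concern one trajectory started at zero.

**(a) Recovery.** Every network with weights $\pm1$ and in-degree at most $k$ is recoverable from $O(k\log p)$ steps. For fixed $k$ this takes time $p^{k/2+O(\sqrt k)}$ (Theorem 1).

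**(b) Hardness.** Any recovery algorithm solves planted $k$-SUM (Theorem 2). Under the hypotheses of Section 3.3, time $p^{k/2-o(k)}$ is necessary from $p^{o(1)}$ steps, and a fixed polynomial running time is impossible even from $p^{\Omega(1)}$ steps. The same holds for forecasting (Corollary 1).

**(c) Lattices.** For polynomially bounded integer weights, efficient recovery from $k^{2-\epsilon}$ steps would break Learning with Errors with subexponential modulus, although $O(k\log k)$ steps determine the graph (Theorem 3).

**(d) Variants.** With real weights and in-degree $O(\log p)$, no method at all succeeds from $cp/\log^4p$ steps (Theorem 4). With correlated errors of unknown covariance, $k$-SUM hardness already holds for an unstable matrix of norm 2 with all degrees at most $k+1$ (Theorem 5).

To our knowledge, (b) is the first superpolynomial gap in trajectory length for learning a fully observed linear Gaussian system.

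The hardness in (b) and (c) comes from influencers. Suppose a node has $N$ followers whose values are summed and fed back to it. Each past value of that node is then, up to about $N^{-1/2}$, a known multiple of one of its last few values. A long regression on such nodes collapses to a few equations known to very many digits, which is a knapsack problem. Writing an explosive series in terms of its terminal value and later innovations is classical [2, 21]. The link between very precise regression and knapsacks appears in [10]. We combine these ideas into a reduction, and realize it by a network that is sparse and nilpotent.

## 2 Variable Selection in Sparse Vector Autoregression

The model is
$$X_t=AX_{t-1}+W_t,\qquad t=1,\dots,T,\qquad X_0=0, \tag{1}$$
where $A\in\mathbb R^{p\times p}$ and the $W_t$ are independent $\mathcal N(0,I)$ vectors. The causal graph has an edge $j\to i$ when $A_{ij}\ne0$. This is the model of [18] with one lag and groups of size one. Let $\mathcal G(p,k,M)$ be the set of integer matrices with at most $k$ nonzero entries per row, each of magnitude at most $M$.

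Throughout, $C$ and $c$ denote positive absolute constants, and TV denotes total variation distance. We describe algorithms in real arithmetic. If the data are rounded to polynomially many bits, the reductions can be carried out at polynomial precision, with exponentially small error in TV.

### 2.1 Meet-in-the-Middle Selection

Fix a node $i$. Let $Y=(X_{t,i})_{t\le T}$, and let $\mathbf X$ have rows $X_0^\top,\dots,X_{T-1}^\top$. *Exhaustive selection* minimizes $\|Y-\mathbf Xa\|$ over the possible rows $a$ of a matrix in $\mathcal G(p,k,M)$.

For $M=1$ we split the row in two, as in [15], and use approximate near neighbor search, as in [14]. We rely on the following result of Andoni and Indyk [3]. For fixed $\lambda>1$, a set of $m$ points in $\mathbb R^T$ can be preprocessed in time $m^{1+1/\lambda^2+o(1)}\mathrm{poly}(T)$, after which a query takes time $m^{1/\lambda^2+o(1)}\mathrm{poly}(T)$. If a stored point lies within a prescribed distance $r$ of the query, then with constant probability a point within distance $\lambda r$ is returned.

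Let $\mathcal H$ be the set of vectors in $\{0,\pm1\}^p$ with at most $\lceil k/2\rceil$ nonzero entries. Put $\lambda=k^{1/4}$ and $r=\sqrt{2T}$. The procedure has two steps.

**Coarse Selection:** Store the points $\mathbf Xa_1$ for $a_1\in\mathcal H$, in $O(\log p)$ independent copies of the data structure. Query $Y-\mathbf Xa_2$ for each $a_2\in\mathcal H$. Keep any $a'=a_1+a_2$ found with $\|Y-\mathbf Xa'\|\le\lambda r$.

**Local Correction:** Minimize the residual over the possible rows within $\ell_1$ distance $16\sqrt k$ of $a'$.

### 2.2 Theoretical Performance Guarantees

The sample bound below follows from a standard argument for finite classes; compare [9].

**Theorem 1.** *Let $A\in\mathcal G(p,k,M)$ and*
$$T\ge128\big((k+1)\log(5pM)+\log(4p/\eta)\big).$$
*Exhaustive selection returns $A$ with probability at least $1-\eta$. For $M=1$ and fixed $k\ge2$, the two-step procedure returns $A$ with probability at least $1-\eta-1/p$, in time $p^{k/2+O(\sqrt k)}\mathrm{poly}(T)$.*

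*Proof.* Let $a$ be row $i$ of $A$, and let $w=Y-\mathbf Xa$. Consider an integer vector $a'\ne a$ with at most $k+1$ nonzero entries, each of magnitude at most $2M$. There are at most $(5pM)^{k+1}$ such vectors. Put $\delta=a-a'$ and $u_t=\langle\delta,X_{t-1}\rangle$.

For $t\ge2$, given the history up to time $t-2$, the variable $u_t$ is Gaussian with variance $\|\delta\|^2$. The conditional mean of $\exp(-u_t^2/\|\delta\|^2)$ is therefore at most $3^{-1/2}$. Hence
$$\Pr\big(\|u\|^2\le T\|\delta\|^2/4\big)\le e^{T/4}3^{-(T-1)/2}\le2e^{-T/4}.$$
Since $u_t$ is predictable, $\exp(-\langle u,w\rangle/4-\|u\|^2/32)$ has mean one. So $-\langle u,w\rangle\le\|u\|^2/8+T/32$, except with probability $e^{-T/128}$. As $\|\delta\|\ge1$, the two bounds give
$$\|Y-\mathbf Xa'\|^2-\|w\|^2\ge\tfrac34\|u\|^2-\tfrac T{16}\ge T\|\delta\|^2/8. \tag{2}$$
Also $\|w\|^2\le2T$, except with probability $e^{-T/8}$. By a union bound, these inequalities hold for all $i$ and $a'$ with probability at least $1-\eta$. This proves the first claim.

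When $M=1$, the true row is a sum of two members of $\mathcal H$ and has residual at most $r$. Coarse selection therefore finds some $a'$ for every row, except with probability $1/p$. By (2) and integrality,
$$\|a-a'\|_1\le\|a-a'\|^2\le16\lambda^2=16\sqrt k,$$
so local correction returns $a$. Up to polynomial factors, the two steps cost $|\mathcal H|^{1+1/\sqrt k+o(1)}$ and $(2p+1)^{16\sqrt k}$. Finally, $|\mathcal H|\le(3p)^{\lceil k/2\rceil}$. $\square$

Note that the theorem needs no stability, incoherence or bound on out-degrees.

## 3 Hardness of Granger Causality in Networks with Influencers

### 3.1 Model Formulation

Fix integers $n\ge k\ge3$, $1\le M\le k^2$ and $T\ge20$. Let $N=k^D$ be the least power of $k$ with
$$N\ge250kM^2T,$$
and put $q=D+2$. Then $N\le250k^6T$, so $q\le8+\log_3(250T)\le T$.

A *community* has two parts. Edges have weight $+1$ unless stated otherwise.

**The feedback loop.** An influencer $h$ is the parent of $N$ followers. The followers are the leaves of a complete $k$-ary tree of depth $D$, whose edges point toward the root. The root is a parent of $h$. Thus $N$ cycles of length $q$ pass through $h$.

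**The brake.** This part is a delayed deadbeat controller. It makes the system nilpotent, but its feedback reaches $h$ only after time $T$.

A *connector of order $e$* from a node $u$ to a node $v$ consists of $De$ layers of $k$ new nodes, followed by a directed path of $2e-1$ new nodes. The node $u$ points to the whole first layer. Each node in a layer points to the whole next layer. The last layer points to the first path node, and the last path node points to $v$. This final edge has weight $\pm1$, called the sign of the connector. A connector contains $N^e$ paths from $u$ to $v$, each of length $qe$.

The brake consists of nodes $c_1,\dots,c_T$ and the following connectors:

- order 1 and sign $+$, from $h$ to $c_1$, and from $c_{i+1}$ to $c_i$ for each $i<T$;
- order 1 and sign $-$, from $c_1$ to $c_i$ for each $1\le i\le T$;
- order $T$ and sign $-$, from $c_1$ to $h$.

A community has at most $2N+3kDT+5T$ nodes, and its in-degrees are at most $k$.

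For $s\in\mathbb R^n$, the network $A(s)$ consists of $n$ disjoint communities, with influencers $h_1,\dots,h_n$, and one target node $y$. The edge $h_j\to y$ has weight $s_j$. By adding isolated nodes, we may take any dimension
$$p\ge Cnk^2M^2T\log(kT). \tag{3}$$
Only the row of $y$ depends on $s$. Call $s$ *admissible* if it is an integer vector with at most $k$ nonzero entries, each of magnitude at most $M$. In that case $A(s)\in\mathcal G(p,k,M)$. We write $h_{j,t}$ and $y_t$ for the values of these nodes at time $t$.

**Lemma 1.** *The matrix $A(s)$ is nilpotent. For $1\le t\le T$,*
$$h_{j,t}=Nh_{j,t-q}+\eta_{j,t}, \tag{4}$$
*where $h_{j,t}=0$ for $t\le0$, and the $\eta_{j,t}$ are independent centered Gaussians with known variances in $[1,3N]$.*

*Proof.* Put $g=Nz^q$, and give a cycle of length $\ell$ the weight $z^\ell$ times the product of its edge weights. Then $\det(I-zA)$ is the sum, over collections of vertex-disjoint cycles, of the product of their negated weights.

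In one community, every cycle contains $h$ or $c_1$. The cycles containing $h$ but not $c_1$ have total weight $g$. Those containing $c_1$ but not $h$ have total weight $-(g+\dots+g^T)$. Those containing both have total weight $-g^{T+1}$. Two cycles are disjoint exactly when one is of the first kind and the other of the second. The determinant of a community is therefore
$$(1-g)(1+g+\dots+g^T)+g^{T+1}=1.$$
The target lies on no cycle. Hence $\det(I-zA(s))\equiv1$, and $A(s)$ is nilpotent.

Unrolling (1) through the tree gives (4). The loop contributes to $\eta_{j,t}$ at most one noise variable from each of its nodes, of which there are at most $2N$. The brake enters $h_j$ through a path of $2T-1$ nodes. Since $X_0=0$, it contributes only $t-1\le N$ noise variables from that path. Different pairs $(j,t)$ use disjoint noise variables. $\square$

The next lemma shows that the whole trajectory can be generated from $q$ regression equations.

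**Lemma 2.** *There is a randomized polynomial-time map $\mathrm{Sim}$, not depending on $s$, with the following property. Let $s\in\mathbb R^n$ satisfy $\|s\|^2\le kM^2$. Let $Z\in\mathbb R^{q\times n}$ have independent standard Gaussian entries, and let $\zeta$ be any random vector with*
$$\|\zeta-Zs\|_\infty\le\epsilon_0:=1/(2Nk^T).$$
*Then the law of $\mathrm{Sim}(Z,\zeta)$ is within TV distance $1/10$ of the law of the trajectory of $A(s)$.*

*Proof.* Index the rows of $Z$ by the final times $\tau=T-q+1,\dots,T$. By (4), the variables $h_{j,\tau}$ are independent centered Gaussians. Their variances $v_\tau$ are known and satisfy
$$v_\tau\le3N\sum_{0\le i<\tau/q}N^{2i}\le4Nk^{2T}.$$
The simulator sets $h_{j,\tau}=\sqrt{v_\tau}Z_{\tau j}$. It draws the remaining values of all nodes other than $y$ from their Gaussian conditional law. These nodes then have exactly the right joint distribution.

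For $1\le t<T$, let $\tau=t+mq$ be the final time congruent to $t$ modulo $q$. Solving (4) backward gives
$$h_{j,t}=N^{-m}h_{j,\tau}-\sum_{i=1}^mN^{-i}\eta_{j,t+iq}. \tag{5}$$
The sum has variance at most $3N/(N^2-1)\le4/N$, and is independent across $j$. The simulator sets
$$y_1=w_1,\qquad y_{t+1}=N^{-m}\sqrt{v_\tau}\,\zeta_\tau+w_{t+1},$$
with fresh standard Gaussians $w_t$.

In the true system, given the other nodes, the $y_{t+1}$ are independent with means $\sum_js_jh_{j,t}$ and unit variance. Let $\Delta_t$ be the difference between the true and simulated means. By (5),
$$\mathbb E\Delta_t^2\le8\|s\|^2/N+2v_\tau\epsilon_0^2\le10kM^2/N.$$
Two Gaussians with identity covariance whose means differ by $\Delta$ are at TV distance at most $\|\Delta\|/2$. The total error is thus at most $\frac12\sqrt{10kM^2T/N}\le1/10$. $\square$

The simulation does not need the brake. If the brake is deleted and $s\in\{0,1\}^n$, then $A(s)$ is an ordinary adjacency matrix, though no longer a stable one.

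### 3.2 The Reduction

A *knapsack instance* with secret $s\in\mathbb Z^n$ and modulus $P$ is a pair $(a,b)$, where $a$ is uniform on $\{0,\dots,P-1\}^n$ and $b=\langle a,s\rangle\bmod P$.

We need to turn uniform variables into Gaussians while preserving their values modulo 1. Similar steps appear in [12]. Let $\varphi$ be the $\mathcal N(0,k)$ density. By Poisson summation,
$$\sum_{m\in\mathbb Z}\varphi(\alpha+m)\le1+2\sum_{m\ge1}e^{-2\pi^2km^2}\le1+1/k.$$
To *lift* $\alpha\in[0,1)$, output $\alpha+m$ with probability $\frac k{k+1}\varphi(\alpha+m)$, for each integer $m$. In this case we say that the lift *accepts*. With the remaining probability, output a fresh $\mathcal N(0,k)$ variable. If $\alpha$ is uniform, then acceptance has probability $k/(k+1)$, and the output is $\mathcal N(0,k)$ independently of acceptance.

**Theorem 2.** *Let $n,k,M,T,p$ be as in Section 3.1. Suppose that an algorithm runs in time $R$ and, for every admissible $s$, recovers the graph of $A(s)$ from $T$ steps with probability at least $1/2$. Let $\log_2P\ge CT\log(kT)$. Then there is an algorithm that runs in time $R+(p\log P)^C$ and, for every admissible $s$, recovers $\mathrm{supp}(s)$ from a knapsack instance with secret $s$ and modulus $P$, with probability at least $(kT)^{-C}$.*

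*Proof.* Let $L=\lceil\log_2(2kM/\epsilon_0)\rceil$. Since $k^q=k^2N$ and $q\le T$, we have $qL=O(T\log(kT))$. So we may assume that $P\ge2^{qL}$.

*Splitting the digits.* Put $\theta_j=(a_j+U_j)/P$, with independent $U_j$ uniform on $[0,1)$. The $\theta_j$ are independent and uniform. For $0\le i<q$, form $\alpha_{ij}\in[0,1)$ from binary digits $iL+1,\dots,(i+1)L$ of $\theta_j$, followed by fresh random digits. The $\alpha_{ij}$ are again independent and uniform.

Modulo 1, $\alpha_{ij}$ is within $2^{1-L}$ of $2^{iL}a_j/P$. Let $b_i$ be the fractional part of $2^{iL}b/P$. As $s$ is integral, $\sum_js_j\alpha_{ij}$ is within $2^{1-L}kM\le\epsilon_0$ of $b_i$, modulo 1.

*Lifting.* Lift all the $\alpha_{ij}$ independently, to obtain a matrix $G$. Let $E$ be the event that all lifts in the columns of $\mathrm{supp}(s)$ accept. Then
$$\Pr(E)\ge(k/(k+1))^{kq}\ge e^{-q}.$$
Given $E$, the matrix $Z=G/\sqrt k$ has independent standard Gaussian entries, and there are integers $m_i$ with
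$$|(Gs)_i-b_i-m_i|\le\epsilon_0.$$
We have $\mathbb E|(Gs)_i|\le kM$ and $|m_i|\le|(Gs)_i|+2$. By Markov's inequality, the event $F=\{\|m\|_1\le11kMq\}$ has probability at least $9/10$ given $E$.

*Guessing the integer parts.* Draw independent integers $\hat m_i$ with probabilities proportional to $e^{-|\hat m_i|/(kM)}$. The normalizing sum is at most $3kM$. On $F$, the guess $\hat m$ therefore equals $m$ with conditional probability at least $(3e^{11}kM)^{-q}$. Set $\zeta_i=(b_i+\hat m_i)/\sqrt k$. Run the graph recovery algorithm on $\mathrm{Sim}(Z,\zeta)$, and output the parents of $y$.

Consider the same experiment with $m$ in place of $\hat m$, conditioned on $E$. By Lemma 2, recovery succeeds and $F$ holds with probability at least $\frac12-\frac1{10}-\frac1{10}$. The guess is independent of that experiment. So the reduction succeeds with probability at least
$$\tfrac3{10}(3e^{12}kM)^{-q}\ge\tfrac3{10}k^{-15q}\ge\tfrac3{10}(250k^8T)^{-15}\ge(kT)^{-C}.\qquad\square$$

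### 3.3 Application: Planted k-SUM and Forecasting

Granger causality is defined through prediction, and an algorithm might predict well without finding a graph. This does not avoid the difficulty. Say that an algorithm *forecasts* if, from $X_1,\dots,X_T$, it predicts a specified coordinate of $X_{T+1}$ to within $\sqrt T$ with probability at least $0.99$. The predictor need not be sparse or linear. This is a weak requirement, since knowing $A$ gives a standard Gaussian error.

**Lemma 3.** *If an algorithm forecasts $y$ in $A(s)$ for every admissible $s$, then $O(n\log n)$ calls to it recover the graph of $A(s)$ with probability at least $1/2$.*

*Proof.* Let $\xi_j$ be the vector of noise variables of the followers in community $j$ at time $T-q+1$. Its sum $\bar\xi_j$ is $\mathcal N(0,N)$. Let $\omega$ collect all other noise variables up to time $T$.

The vector $\xi_j$ first reaches $h_j$ at time $T$, so it does not affect $y_1,\dots,y_T$. Given one trajectory, we can therefore compute the trajectory with the same $\omega$ and any other $\xi$, without knowing $s$. Moreover,
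$$y_{T+1}=\mu(\omega)+\sum_js_j\bar\xi_j+w_{T+1}$$
for some function $\mu$.

The forecast is within $2\sqrt T$ of $\mu(\omega)+\sum_js_j\bar\xi_j$ with probability at least $0.98$. By Markov's inequality, with probability at least $0.6$ over $\omega$, it is this accurate with conditional probability at least $0.95$. Fix such an $\omega$.

To test community $j$, draw a fresh $\xi$ and obtain a forecast. Then redraw only $\xi_j$ and obtain a second forecast. If $s_j=0$, the two differ by more than $4\sqrt T$ with probability at most $0.1$. If $s_j\ne0$, the change in $s_j\bar\xi_j$ has variance at least $2N\ge1500T$, so its magnitude exceeds $8\sqrt T$ with probability at least $0.8$. The forecasts then differ by more than $4\sqrt T$ with probability at least $0.7$. A majority of $O(\log n)$ trials decides every $j$, with total error at most $0.1$. $\square$

*Planted $k$-SUM with $B$ bits* is the knapsack problem in which $P=2^B$ and $s$ is the indicator of a uniformly random $k$-subset. The task is to find that subset. The *cost* of an algorithm is its running time divided by its success probability. We use two hypotheses.

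**(H1)** There is a $\gamma\in(0,1]$ such that, for $B=\lceil n^\gamma\rceil$, no single exponent $e$ allows cost $O(n^e)$ for every fixed $k$.

**(H2)** There is a sequence $\epsilon_k\to0$ such that, for every fixed $k$ and every $B=n^{o(1)}$, no algorithm has cost $O(n^{(1/2-\epsilon_k)k})$.

Both concern the sparse regime of $k$-SUM studied in [1]. They are stronger than the corresponding assumptions for $B\approx k\log_2n$. They agree with the algorithms known to us: meet-in-the-middle costs about $n^{\lceil k/2\rceil}$ [15], and lattice reduction is known to succeed in polynomial time once $B$ is of order $n^2$ [17].

**Corollary 1.** *Consider either recovering the graph with probability at least $1/2$, or forecasting, for all nilpotent $A\in\mathcal G(p,k,1)$.*

*(i) Under (H1), no single exponent $e$ allows either task in time $O(p^e)$ for every fixed $k$, even from $T=\lfloor p^{\gamma/3}\rfloor$ steps.*

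*(ii) Under (H2), if either task can be done in time $O(p^e)$ from $T$ steps, where $20\le T=p^{o(1)}$, then $e\ge(1/2-\epsilon_k)k-C$.*

*Proof.* By Lemma 3, it suffices to treat graph recovery for the networks $A(s)$.

For (i), take $p=n^2$. For fixed $k$ and large $n$, condition (3) holds and $n^\gamma\ge CT\log(kT)$. Theorem 2 then solves planted $k$-SUM at cost $O(n^{2e+C})$, contradicting (H1).

For (ii), take the least $p$ satisfying (3), so that $p=n^{1+o(1)}$. Take $B=\lceil CT\log(kT)\rceil=n^{o(1)}$. Theorem 2 gives cost $O(n^{e+C})$. $\square$

By Theorem 1, both tasks are possible from $O(k\log p)$ steps in time $p^{k/2+O(\sqrt k)}$. Part (i) is thus an exponential gap in trajectory length, and part (ii) identifies the optimal exponent as $(1/2+o(1))k$.

### 3.4 Application: Hardness from Lattice Problems

We next obtain a smaller gap from an assumption that has a worst-case foundation. In *Learning with Errors* (LWE), one must distinguish $(F,f)$ from a uniform pair, where $F\in\mathbb Z_Q^{3d\times d}$ is uniform and $f=Fs_0+e\bmod Q$. Here $(s_0,e)$ is independent of $F$, with integer entries of magnitude at most $d$.

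Let $Q$ be a power of 2, and let the secret and errors be rounded Gaussians of width $\Theta(\sqrt d)$. These obey the bound $d$ except with negligible probability. A polynomial-time distinguisher with inverse polynomial advantage then gives a quantum polynomial-time algorithm that approximates the shortest vector length in every $d$-dimensional lattice within a factor $Q\cdot\mathrm{poly}(d)$ [4, 20].

**Theorem 3.** *Fix $\epsilon\in(0,1)$ and put $p=k^{10}$. Suppose that a polynomial-time algorithm recovers the graph of every nilpotent $A\in\mathcal G(p,k,k^2)$ from $T=\lceil k^{2-\epsilon}\rceil$ steps, with probability at least $1/2$. Then LWE with $Q=2^{\lceil d^{1-\epsilon/2}\rceil}$ has a polynomial-time distinguisher with inverse polynomial advantage.*

*Proof.* We convert LWE to a knapsack, using the trapdoor of [19] and modulus switching in the spirit of [7]. Let $\beta=\lfloor Q^{1/3}\rfloor$, choose a prime $P\in(\beta^d/2,\beta^d)$, and put $g=(1,\beta,\dots,\beta^{d-1})^\top$.

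*A random lattice with a known basis.* Draw $\bar a\in\mathbb Z_P^{2d}$ and $J\in\{0,\dots,\beta-1\}^{2d\times d}$ uniformly, and put $x=(\bar a,\;g-J^\top\bar a)\bmod P$. By the leftover hash lemma, $x$ is within TV distance $d\beta^{-d/2}$ of uniform on $\mathbb Z_P^{3d}$. It is never zero.

Let the columns of $H$ be the base-$\beta$ digit vectors of the entries of $\bar a$. Let the columns of $S$ be $\beta\mathbf e_i-\mathbf e_{i+1}$ for $i<d$, followed by the digit vector of $P$. Set
$$V=\begin{pmatrix}I&J\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-H&S\end{pmatrix}.$$
Then $x^\top V\equiv0\pmod P$ and $|\det V|=P$. So $V$ is a basis of the lattice
$$\Lambda=\{z\in\mathbb Z^{3d}:\langle x,z\rangle\equiv0\bmod P\}.$$
Its entries have magnitude at most $2d\beta^2$.

*Switching the modulus.* Add independent uniform $[0,1)$ variables to the entries of $F$ and $f$, and divide by $Q$. Call the results $\tilde F$ and $\tilde f$. In the LWE case, $\tilde f\equiv\tilde Fs_0+\tilde e\pmod1$ with $\|\tilde e\|_\infty\le3d^2/Q$. Hence $\|V\tilde e\|_\infty\le18d^4/\beta$.

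Round to the nearest integers: put $F_1=\lfloor V\tilde F\rceil$, $f_1=\lfloor V\tilde f\rceil$ and $\Phi=V\tilde F-F_1$. Given $x$ and $V$, the columns of $V\tilde F$ are independent and uniform modulo $\Lambda$. So $F_1^\top x$ is uniform on $\mathbb Z_P^d$, and $\Phi$ has independent uniform entries in $[-\frac12,\frac12)$. These two are independent of each other and of $x$. In the LWE case,
$$f_1\equiv F_1s_0+\lfloor\Phi s_0+V\tilde e\rceil\pmod\Lambda.$$
Each coordinate of $\Phi s_0$ is uniform modulo 1, or is zero if $s_0=0$. The last term therefore equals $s_1:=\lfloor\Phi s_0\rceil$, except with probability $O(d^5/\beta)$.

*The distinguisher.* Draw $a'\in\mathbb Z_P^d$ and $s_2\in\{0,1\}^d$ uniformly, and form
$$a=(F_1^\top x,\;x,\;a'),\qquad b=\langle x,f_1\rangle+\langle a',s_2\rangle\pmod P.$$
Put $n=k=5d$ and $M=k^2$. In the LWE case, up to negligible TV distance, $(a,b)$ is a knapsack instance whose secret $(s_0,s_1,s_2)$ is admissible and independent of $a$. Also $\log_2P=\Omega(d^{2-\epsilon/2})$, which exceeds $CT\log(kT)$ for large $d$. The algorithm of Theorem 2 therefore finds $\mathrm{supp}(s_2)$ with inverse polynomial probability.

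In the uniform case, $\langle x,f_1\rangle$ is uniform on $\mathbb Z_P$ and independent of $a$. Then $(a,b)$ is independent of $s_2$, and $\mathrm{supp}(s_2)$ is found with probability at most $2^{-d}$. The distinguisher knows $s_2$, and accepts when its support is found. $\square$

For this class, Theorem 1 needs only $O(k\log k)$ steps.

### 3.5 Real Weights and Correlated Errors

The lower bounds above apply to every larger class of matrices, including those with real weights. For real weights, the same networks show that even unlimited computation does not help. Discreteness of the weights is therefore essential in Theorem 1.

**Theorem 4.** *For large $p$, consider nilpotent matrices with in-degree at most $C\log p$, whose nonzero entries have magnitudes in $[1,2]$. Every estimator of the graph based on $T=\lfloor cp/\log^4p\rfloor$ steps fails with probability at least $1/3$ on one of these matrices.*

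*Proof.* Take $M=2$ and $n=k=\Theta(\log p)$, with $k$ large enough that $k\ge1000q$. Condition (3) holds when $c$ is small. Draw $s_1,\dots,s_{k-1}$ independently from the density $\psi^2$ on $[1,2]$, where $\psi(x)=\sqrt2\cos(\pi(x-3/2))$. We compare the cases $s_k=0$ and $s_k=1$.

Write $Z=(Z',z)$, where $z$ is the last column, and let $\delta=Z'^\top(Z'Z'^\top)^{-1}z$. Given $Z$, changing $s_k$ from 0 to 1 has the same effect on $Zs$ as translating the other weights by $\delta$. The formula for the mean of an inverse Wishart matrix gives $\mathbb E\|\delta\|^2=q/(k-q-2)\le1/998$.

Let $\Psi=\psi^{\otimes(k-1)}$. Since $\int\psi'^2=\pi^2$ and $\int\psi\psi'=0$, translation by $\delta$ changes the prior in TV by at most
$$\|\Psi(\cdot+\delta)-\Psi\|_{L^2}\le\pi\|\delta\|.$$
The two laws of $(Z,Zs)$ are thus within TV distance $\pi/\sqrt{998}<1/10$. By Lemma 2, the two trajectory laws are within $3/10$. Their graphs differ, so every estimator has average error at least $7/20$. $\square$

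Our networks so far have large out-degrees. These are not needed when the errors are correlated and their precision matrix must be estimated, as in [18]. Let $p=n+1$. For a $k$-subset $S$ of $\{1,\dots,n\}$, put $S'=S\cup\{p\}$ and $u=\mathbf 1_{S'}/\sqrt{k+1}$. Consider (1) with
$$A=2I-\tfrac32uu^\top,\qquad\mathrm{Cov}(W_t)=I-\tfrac34uu^\top. \tag{6}$$
Here $\|A\|=2$, all in-degrees and out-degrees are at most $k+1$, and the error covariance has eigenvalues in $[1/4,1]$.

**Theorem 5.** *Let $k\ge3$. The graph of (6) can be recovered from $O(k\log p)$ steps, with probability tending to one as $p\to\infty$. Any algorithm that recovers it from $T$ steps with probability at least $1/2$ for every $S$, without being given the covariance, solves planted $k$-SUM with $B\ge T+\log_2(64k)$ bits. The reduction adds polynomial time and succeeds with probability at least $1/(64k)$.*

*Proof.* Compare (6) with the reference system that has $A=2I$ and identity noise. The two differ only in the component $x_t=\langle u,X_t\rangle$, and
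$$\sum_{t=1}^T(2x_t-x_{t-1})^2-\sum_{t=1}^T(x_t-2x_{t-1})^2=3x_T^2.$$
Their likelihood ratio is therefore proportional to $e^{-3x_T^2/2}$. In particular, the law of the trajectory given $X_T$ does not depend on $S$. The variance of $X_T$ is $v=(4^T-1)/3$ in directions orthogonal to $u$, and at most $1/3$ in direction $u$.

The sum of the coordinates of $X_T$ over $S'$ has variance at most $(k+1)/3$. Over any other set of size $k+1$ it has variance at least $v$, so its magnitude is below $2^{T/2}$ with probability at most $2^{1-T/2}$. A union bound proves the first claim.

For the reduction, it suffices to sample $X_T\sqrt{k/v}$. This vector has density proportional to
$$\nu(z)=\varphi_\tau\Big(\sum_{j\in S'}z_j\Big)\prod_{j=1}^p\varphi(z_j),\qquad\tau^2=\frac{k(k+1)}{3v},$$
where $\varphi_\tau$ is the $\mathcal N(0,\tau^2)$ density. Its total mass is
$$\int\nu=\big(2\pi(k(k+1)+\tau^2)\big)^{-1/2}\ge1/(4k).$$

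Given an instance $(a,b)$, put $\alpha_j=(a_j+U_j)/P$ for $j\le n$, as before. Put $\alpha_p=-b/P+\tau\xi\bmod1$, with $\xi$ standard Gaussian. Up to TV distance $k/(P\tau)\le2^T/P\le1/(64k)$, the vector $\alpha$ has density $\sum_{m\in\mathbb Z}\varphi_\tau(m+\sum_{j\in S'}\alpha_j)$ on $[0,1)^p$.

Lift every coordinate. Keeping only the term $m=0$ and the event that all lifts in $S'$ accept, we see that the output density is at least $(k/(k+1))^{k+1}\nu\ge\nu/4$. It thus dominates $1/(16k)$ times the required density. Rescale the output, sample the earlier states from their conditional law, and run the recovery algorithm. It returns $S'$ with probability at least $1/(32k)-1/(64k)$. $\square$

## 4 Conclusion and Perspectives

For sparse networks with weights $\pm1$, a trajectory of logarithmic length determines the Granger causal graph. We have shown that extracting this graph, or merely forecasting from the trajectory, is as hard as planted $k$-SUM. Under (H1), no polynomial-time refinement of matching pursuit, and no other polynomial-time method, can guarantee recovery from short trajectories on the strength of sparsity, strong edges, independent Gaussian noise and a small spectral radius alone.

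Several questions remain open. The most important is whether a comparable gap exists for stationary data, since our construction relies on transient growth. Others are whether identity noise and bounded out-degree together permit efficient recovery from logarithmically many steps, and whether the exponential gap can be derived from a worst-case assumption.
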